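\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\knn}{\text{kNN}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Shortest path distance in $k$-nearest neighbor graphs\\ under high-dimensional noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Draw $n$ points from a density $p$ on a manifold, add high-dimensional Gaussian noise, and build the $k$-nearest neighbor graph. We determine the limit of the shortest path distance in this graph, with and without edge weights, including noise levels at which almost every neighbor is wrong. One hop of an unweighted shortest path advances along the manifold by $\sqrt{r(x)^2+\omega^2}$, where $r(x)$ is the noiseless neighborhood radius and $\omega$ is explicit and independent of $p$. The effect of noise is therefore not monotone. Weak noise makes the Euclidean weighted distance used by Isomap inconsistent. Stronger noise makes it consistent again up to scale, and it also removes the known density bias of unweighted graphs. Still stronger noise puts almost all pairs of vertices of a sparse graph at distance exactly six.
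\end{abstract}

\section{Introduction}

Shortest paths in a $k$-nearest neighbor ($\knn$) graph are a standard way to measure distances along a data set. Their limit theory assumes that the points lie exactly on a low-dimensional space. In applications the points have many coordinates, and each coordinate is noisy. The aim of this paper is to find out what shortest paths measure in that situation.

Let $Z_1,\dots,Z_n$ be drawn from a density $p$ on a $d$-dimensional manifold. The graph is built on $X_i=Z_i+\xi_i$, where the $\xi_i$ are high-dimensional Gaussian vectors with covariance $\Sigma$. We take up the two questions that \citet{AL12} asked about noiseless data.

1. \textbf{Limit distance:} What does the shortest path distance converge to, in particular when the noise decides which points are neighbors?

2. \textbf{Weight assignment:} Which distances on the manifold can still be obtained from edge weights $h(\|X_i-X_j\|)$?

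Without noise, Euclidean weights give the geodesic distance \citep{BSLT00}. Alamgir and von Luxburg showed that unweighted graphs give the distance with line element $p^{1/d}|dx|$, whose geodesics avoid dense regions. They also treated subadditive weights. The weights $h(t)=t^a$, $a>1$, give the Fermat distance $p^{(1-a)/d}|dx|$, whose geodesics seek dense regions \citep{HDH16,GJS22,LMM22}. Recent work covers less regular domains \citep{T26} and path-dependent costs \citep{GJW26}, again for points that lie on the domain.

Much less is known with noise. Experiments show that it can damage graph geodesics \citep{BS02,DBK24}. To first order it adds a constant to all squared distances, which would leave the $\knn$ graph unchanged \citep{HM06,EK10}, and there is a detailed theory for kernel matrices and Laplacians \citep{EK10,DW23}. \citet{HJM26} construct special estimators for a different model, in which the noise acts on pairs of points. It is also well known that high-dimensional $\knn$ graphs contain hubs \citep{NRT83,RNI10}, and \citet{MLC24} give experimental evidence that hubs serve as highways for graph search. We know of no earlier limit theorem for shortest paths in a $\knn$ graph that has been rewired by noise.

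We prove that the shortest path distance is asymptotic to the distance with line element $f(x)|dx|$, where
\[
f(x)=\min_{0<u\le\rho(x)}\frac{h\big(\sqrt{2\tr\Sigma+u^2}\big)}{u},
\qquad \rho(x)=\sqrt{r(x)^2+\omega^2}.
\]
Here $r(x)$ is the noiseless $\knn$ radius and $\omega$ is given in \eqref{eq:omega}. The formula holds as long as $\omega\to0$. This includes cases in which almost no edge of the noiseless graph survives and each noise vector is far longer than the diameter of the manifold. Table~\ref{tab} shows the resulting phases.

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\hline
Noise level & unweighted & $h(t)=t$ & $h(t)=t^a$, $a>1$\\
\hline
$\sigma^2\ll r_0^2/m$ & $p^{1/d}$ & $1$ & $1$\\
$r_0^2/m\ll\sigma^2\ll r_0^2/\sqrt{m\log k}$ & $p^{1/d}$ & $p^{1/d}$ & $p^{1/d}$\\
$r_0^2/\sqrt{m\log k}\ll\sigma^2\ll1/\sqrt{m\log n}$ & $1$ & $1$ & $1$\\
$\sigma^2\gg1/\sqrt{m\log n}$, $k=n^{o(1)}$ & six hops & six hops & six hops\\
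\hline
\end{tabular}
\caption{The function $f$, up to scale, for noise $\mathcal N(0,\sigma^2I_m)$. Here $r_0=(k/n)^{1/d}$, and $f=1$ is the geodesic distance. The top right entry assumes $m\sigma^2\gg(\log n/n)^{2/d}$.}
\label{tab}
\end{table}

Three consequences stand out. (1) The harmful limit $p^{1/d}$ is not confined to unweighted graphs. Over a wide range of weak noise it is also the limit for Euclidean weights and for Fermat weights. (2) Stronger noise removes this bias. Counting hops then gives the geodesic distance, whatever the density. (3) This happens through hubs. Every second vertex of a shortest path is one of the rare points with an unusually short noise vector.

\section{Basic definitions}

Let $\M\subset\R^{m_0}$ be a fixed compact connected smooth submanifold of dimension $d\ge2$, with a continuous positive density $p$. We assume that $\M$ has no boundary, since a boundary offers shortcuts even without noise \citep{ACPV21}. We regard $\M$ as a subset of $\R^m$, $m\ge m_0$. The latent points $Z_i\sim p$ and the noise vectors $\xi_i\sim\mathcal N(0,\Sigma)$ are independent, and $X_i=Z_i+\xi_i$. The quantities $k$, $m$ and $\Sigma\ne0$ may depend on $n$. We put $z_{ij}=\|Z_i-Z_j\|$.

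We write $i\to j$, and speak of an \emph{arc}, if $X_j$ is one of the $k$ points closest to $X_i$. The $\knn$ graph has an undirected edge wherever there is an arc. Its shortest path distance $D_{sp}$ counts edges in the unweighted case and adds their weights otherwise. For a positive continuous $f$ on $\M$, the $f$-distance $D_f(x,y)$ is the infimum of $\int_\gamma f\,|dx|$ over curves $\gamma$ in $\M$ from $x$ to $y$. Thus $D_1$ is the geodesic distance.

The noise enters through
\[
\tau=\tr\Sigma,\qquad s=(\tr\Sigma^2)^{1/2},\qquad m_*=s^2/\|\Sigma\|^2 .
\]
For $\Sigma=\sigma^2I_m$ these equal $m\sigma^2$, $\sqrt m\,\sigma^2$ and $m$. With $\eta_d$ the volume of the unit ball in $\R^d$, let
\[
r_0=\Big(\frac kn\Big)^{1/d},\qquad r(x)=\Big(\frac{k}{n\eta_dp(x)}\Big)^{1/d},\qquad
N=\min\{n,\,k+ns^{d/2}\},\qquad L=\log N.
\]
One can think of $N$ as the number of points that compete to be a neighbor of a given point. Finally, set
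\begin{equation}\label{eq:omega}
\theta=s\sqrt{12\log(N/k)},\qquad \omega^2=4s\sqrt L-\theta,\qquad \rho(x)=\sqrt{r(x)^2+\omega^2}.
\end{equation}
Throughout the paper we assume
\begin{equation}\label{eq:standing}
k/\log n\to\infty,\qquad k/n\to0,\qquad m_*L/(\log n)^2\to\infty .
\end{equation}
The last condition says that the noise is high-dimensional. It holds whenever $m_*\ge(\log n)^2$. If $N$ is a power of $n$, it reduces to $m_*\gg\log n$.

The letters $c,C$ denote positive constants, and w.h.p.\ means with probability tending to one. Since $\sqrt{12}<4$, we have $\omega^2\asymp s\sqrt L$, and so $\rho(x)\asymp R$ for
\[
R^2=r_0^2+s\sqrt L .
\]
Uniformly in $x\in\M$ we have $P(\|Z_1-x\|\le t)\asymp\min(1,t)^d$. We will use this together with
\begin{equation}\label{eq:volume}
cN\le n\min(1,R)^d\le CNL^{d/4},\qquad \E\,e^{-\|Z_1-x\|^2/t}\le C\min(1,t)^{d/2}.
\end{equation}
If $s\ge1/\log n$, then $L\sim\log n$. Hence $\omega$ tends to $0$, or to $\infty$, exactly when $s\sqrt{\log n}$ does.

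It suffices to prove our limit statements along a subsequence of any given subsequence. In the proofs we therefore assume that the ratios $N/k$, $\omega/R$, $r_0/R$ and $\tau/r_0^2$ converge in $[0,\infty]$. Constants may depend on these limits.

\section{Shortest paths in unweighted graphs}

We begin with the main result, which identifies $\rho(x)$ as the length of one hop.

\begin{theorem}[Limit in unweighted graphs]\label{th:main}
If $\omega\to0$, then in the unweighted $\knn$ graph
\[
\frac{D_{sp}(X_1,X_2)}{D_{1/\rho}(Z_1,Z_2)}\longrightarrow1\quad\text{in probability.}
\]
If in addition
\begin{equation}\label{eq:U}
\omega=o(r_0)\qquad\text{or}\qquad L/\log\log n\to\infty,
\end{equation}
then $R\,\max_{i,j}|D_{sp}(X_i,X_j)-D_{1/\rho}(Z_i,Z_j)|\to0$ in probability.
\end{theorem}

For $\omega=o(r_0)$ this is the limit found by \citet{AL12}. For $r_0=o(\omega)$ it says that $\omega D_{sp}$ converges to the geodesic distance. To describe the paths themselves, let
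\[
A_j=\frac{\tau-\|\xi_j\|^2}{s},\qquad B_{ij}=\frac{2\langle\xi_i,\xi_j\rangle}{s},\qquad W_{ij}=s(A_j+B_{ij}).
\]
The variables $A_j$ and $B_{ij}$ are centered, with variances $2$ and $4$. The term $W_{ij}$ is the advantage that noise gives to $j$ as a neighbor of $i$. A vertex with large $A_j$ has an advantage with respect to all $i$ at once, so it is a hub.

\begin{theorem}[Shortest paths run through hubs]\label{th:hubs}
Let $\omega\to0$, $r_0=O(\omega)$ and $\delta>0$. W.h.p., on every shortest path from $X_1$ to $X_2$, all but a fraction $\delta$ of the edges join a vertex with $|A_i|\le\delta\sqrt L$ to a vertex with $|A_j-2\sqrt L|\le\delta\sqrt L$.
\end{theorem}

Vertices of the second kind make up only a fraction $N^{-1+O(\delta)}$ of the sample. When $\omega$ is large, they connect everything to everything.

\begin{theorem}[Collapse under strong noise]\label{th:six}
If $\omega\to\infty$, then w.h.p.\ the unweighted $\knn$ graph has diameter at most $6$. If also $k=n^{o(1)}$, then $D_{sp}(X_1,X_2)=6$ w.h.p.
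\end{theorem}

The constants in \eqref{eq:omega} arise as follows. An arc $i\to j$ is present roughly when $z_{ij}^2\le r^2-\theta+W_{ij}$, where $\theta$ is the price of being among the best $k$ of $N$ competitors. The best hub among $N$ points has $A\approx2\sqrt L$. Between two such hubs, about one point in $N$ has $B\approx2\sqrt L$ with both. This gives arcs with $W\approx4s\sqrt L$, and hence hops of length $\rho$.

We show that no long path does better by a first moment bound, as for the speed of a branching random walk \citep{K75}. To join the hubs into a path we use the contour argument for oriented percolation \citep{D84}. Bounded distances caused by hubs are familiar from random graphs with heavy-tailed degrees \citep{EHHZ05}.

The proofs need several preparations. The first one concerns the noise alone. Let $\zeta=C\sqrt{\log n/m_*}$ with $C$ large, so that $\zeta\to0$ by \eqref{eq:standing}. A vertex $i$ is \emph{regular} if $|\xi_i^\top\Sigma\xi_i-s^2|\le\zeta s^2$. A pair $i\neq j$ is regular if both vertices are and $|\xi_i^\top\Sigma\xi_j|\le\zeta s^2$.

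\begin{lemma}[Noise estimates]\label{lem:noise}
\mbox{}
\begin{enumerate}
\item W.h.p.\ all pairs are regular and satisfy, uniformly,
\[
|A_i|+|B_{ij}|\le C\sqrt{\log n},\qquad
\langle Z_i-Z_j,\xi_i-\xi_j\rangle=o\big(z_{ij}^2+s\sqrt L\big).
\]
\item Fix distinct vertices $v_0,\dots,v_\ell$, coefficients $|\alpha_i|\le3$ and $t=O(\sqrt{\log n})$. Uniformly in $\ell$,
\[
\log\E\exp\Big(t\sum_{i=0}^\ell\alpha_iA_{v_i}+t\sum_{i=1}^\ell B_{v_{i-1}v_i}\Big)=(1+o(1))\,t^2\Big(\sum_i\alpha_i^2+2\ell\Big).
\]
\item Condition on the noise of a regular pair $i,j$, and let $u$ be a third vertex. For $t_0,t_1,t_2=O(\sqrt{\log n})$,
\[
\log\E\exp(t_0A_u+t_1B_{iu}+t_2B_{ju})=(1+o(1))(t_0^2+2t_1^2+2t_2^2).
\]
If $\lambda\to\infty$, $\lambda=O(\sqrt{\log n})$ and $x_0,x_1,x_2\ge0$ are fixed, then
\begin{equation}\label{eq:ld}
P(A_u\ge x_0\lambda,\ B_{iu}\ge x_1\lambda,\ B_{ju}\ge x_2\lambda)
=\exp\Big(-\Big(\frac{x_0^2}4+\frac{x_1^2+x_2^2}8+o(1)\Big)\lambda^2\Big).
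\end{equation}
The errors are uniform in the conditioning. The same holds with $j$, or both $i$ and $j$, omitted.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g$ be a standard Gaussian vector and $Q$ a symmetric matrix with $\|Q\|\le1/4$. Diagonalizing $Q$ gives
\begin{equation}\label{eq:mgf}
\log\E\exp(g^\top Qg-\tr Q+b^\top g)=(1+O(\|Q\|))\big(\|Q\|_F^2+\|b\|^2/2\big).
\end{equation}

\emph{Part (1).} By \eqref{eq:mgf} and Markov's inequality, any symmetric $Q$ satisfies $|g^\top Qg-\tr Q|\le C(\|Q\|_F\sqrt{\log n}+\|Q\|\log n)$ with probability at least $1-n^{-3}$. Apply this to the forms $\langle\xi_i,\xi_j\rangle$ and $\xi_i^\top\Sigma\xi_j$, using $\|\Sigma^2\|_F\le s\|\Sigma\|$. Given the latent points, the remaining inner product is Gaussian. So w.h.p.\ its modulus is at most $Cz_{ij}\sqrt{\|\Sigma\|\log n}$ for all pairs, and $\|\Sigma\|\log n=o(s\sqrt L)$ by \eqref{eq:standing}.

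\emph{Part (2).} Take $b=0$ and $Q=(t/s)\,T\otimes\Sigma$, where $T$ is tridiagonal with diagonal entries $-\alpha_i$ and off-diagonal entries $1$. Then $\|Q\|\le5|t|/\sqrt{m_*}\to0$.

\emph{Part (3).} Take $Q=-t_0\Sigma/s$ and $b=2\Sigma^{1/2}(t_1\xi_i+t_2\xi_j)/s$. Equation \eqref{eq:ld} follows from the G\"artner--Ellis theorem \citep[Theorem 2.3.6]{DZ98}: if the rescaled log moment generating functions converge to a finite differentiable function, a large deviation principle holds with its Legendre transform as the rate. This applies to every sequence of regular pairs, which gives uniformity.
\end{proof}

Next we replace the nearest neighbor rule by an explicit inequality.

\begin{proposition}[Which arcs are present]\label{pr:arcs}
For every $\delta\in(0,1)$, w.h.p.\ the following holds for all $i\ne j$:
\begin{align}
(1+\delta)z_{ij}^2+\delta R^2\le r(Z_i)^2-\theta+W_{ij}\quad&\Longrightarrow\quad i\to j,\label{eq:suff}\\
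i\to j\quad&\Longrightarrow\quad(1-\delta)z_{ij}^2-\delta R^2\le r(Z_i)^2-\theta+W_{ij}.\label{eq:nec}
\end{align}
\end{proposition}

\begin{proof}
The arcs from $i$ go to the $k$ vertices $j$ with the smallest values of
\begin{equation}\label{eq:S}
S_{ij}=\|X_i-X_j\|^2-\|\xi_i\|^2-\tau=(1+o(1))z_{ij}^2-W_{ij}+o(R^2),
\end{equation}
where the second equality is Lemma~\ref{lem:noise}(1). So it is enough to show the following for any deterministic sequence $b_n\to1$: w.h.p., for all $i$, the $k$-th smallest value of $b_nz_{ij}^2-W_{ij}$ is $r(Z_i)^2-\theta+o(R^2)$.

Condition on $Z_i$ and a regular $\xi_i$. Write $r=r(Z_i)$, $W=W_{ij}$ and $V(y)=(n-1)P(b_nz_{ij}^2\le y)$. Then $V(y)\sim k(y/r^2)^{d/2}$ as $y\downarrow0$ and $n\to\infty$, uniformly in $Z_i$. The number of values that are at most $y$ is binomial with mean $\mu(y)=\E V(y+W)$. Since $k/\log n\to\infty$, Chernoff's bound and a union bound reduce the claim to
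\[
\mu(y_+)\ge(1+c)k,\qquad\mu(y_-)\le(1-c)k
\]
for some $y_\pm=r^2-\theta+O(\eps R^2)$. Here $\eps>0$ is arbitrarily small and $c$ may depend on $\eps$.

\emph{Case 1: $N/k$ is bounded.} Then $s=O(r_0^2)$ and $\theta=O(s)=o(R^2)$. Moreover, each moment of $W/s$ is bounded, so $P(|W|>\eps R^2)\to0$. For $y_\pm=r^2\pm2\eps R^2$ we get
\begin{align*}
\mu(y_+)&\ge(1-o(1))V(r^2+\eps r_0^2),\\
\mu(y_-)&\le V(r^2-\eps r_0^2)+Cn\,\E\big[(r^2+|W|)^{d/2}\mathbf 1_{W>\eps R^2}\big].
\end{align*}
The last term is $o(k)$ by the Cauchy--Schwarz inequality, and both bounds follow.

\emph{Case 2: $K=\log(N/k)\to\infty$.} Then $r^2=o(s)$ and $V(s)\ge cN$. Take $y_\pm=-(1\mp\eps)\theta$. Equation \eqref{eq:ld} with $x_0=x/3$ and $x_1=2x/3$ gives $P(W\ge xs\sqrt K)\ge e^{-(x^2/12+o(1))K}$. Hence
\[
\mu(y_+)\ge V(s)\,P\big(W\ge(1-\eps)\theta+s\big)\ge Ne^{-((1-\eps)^2+o(1))K}\gg k.
\]
On the other hand, $V(sy)\le CNe^{ty}$ for all real $y$ and all $t\ge1$. With $t=\sqrt{K/3}$, Lemma~\ref{lem:noise}(3) gives
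\[
\mu(y_-)\le CN\,e^{(1+o(1))K-2(1+\eps)K}=o(k).\qedhere
\]
\end{proof}

If $k\le\sqrt N$, for example, then \eqref{eq:nec} requires $W_{ij}\ge cs\sqrt L$. In that case only a vanishing fraction of the edges of the noiseless graph are present in the noisy one.

Single arcs can be much longer than $\rho$. The next proposition shows that a path cannot string such arcs together. In a path of the graph, we orient each edge along an arc that generates it, and write $W_e$ and $z_e$ for the values of that arc. Let $\alpha_v\in\{0,1,2\}$ be the number of edges of the path that point to $v$. The \emph{defect} of the path is
\[
\Delta=\sum_v\Big(\big|A_v/\sqrt L-\alpha_v\big|+\mathbf 1_{\alpha_v=1}\Big).
\]

\begin{proposition}[Bounding the gain along a path]\label{pr:paths}
Let $\omega\to0$, $\ell_0=\lceil R^{-1/2}\rceil$ and $0<\eps\le1/2$. W.h.p., every self-avoiding path with at most $\ell_0$ edges satisfies
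\[
\frac1{s\sqrt L}\sum_eW_e+\eps\Delta\le(4+\eps^2)\ell_0 .
\]
\end{proposition}

\begin{proof}
Fix a sequence of $\ell+1\le\ell_0+1$ distinct vertices, an orientation of each consecutive pair, and signs $\varsigma_v=\pm1$. Let $n_1$ be the number of vertices with $\alpha_v=1$, and put
\[
\Phi=\frac1{s\sqrt L}\sum_eW_e+\eps\sum_v\varsigma_v\Big(\frac{A_v}{\sqrt L}-\alpha_v\Big)+\frac{n_1}2 .
\]
We have $\sum_eW_e/s=\sum_v\alpha_vA_v+\sum_eB_e$ and $\sum_v\alpha_v^2=2\ell-n_1$. Apply Lemma~\ref{lem:noise}(2) with $t=\sqrt L/2$ and coefficients $\alpha_v+\eps\varsigma_v$. The terms in $n_1$ and in $\sum\varsigma_v\alpha_v$ cancel, which leaves
\begin{equation}\label{eq:Phi}
\log\E e^{L\Phi/2}=L\ell+\tfrac14L\eps^2(\ell+1)+o(L\ell_0)\le\big(1+\eps^2/4+o(1)\big)L\ell_0 .
\end{equation}

Suppose that \eqref{eq:nec} holds with $\delta=1/2$ and that some path violates the claim. Choose $\varsigma_v$ as the sign of $A_v/\sqrt L-\alpha_v$. Then $w\ell_0\le\Phi<(w+1)\ell_0$ for some $w\in\{4+\eps^2,5+\eps^2,\dots\}$. Also $\sum_eW_e\le s\sqrt L\,\Phi$, so \eqref{eq:nec} gives
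\[
\sum_ez_e^2\le Cw\ell_0R^2 .
\]
For a fixed sequence of vertices, this last event depends only on the latent points and is independent of $\Phi$. By Markov's inequality for $\exp(-\sum_ez_e^2/(CwR^2))$ and by \eqref{eq:volume}, its probability is at most $e^{\ell_0}(Cw^{d/2}R^d)^\ell$.

There are at most $(4n)^{\ell+1}$ choices of vertices, orientations and signs. By \eqref{eq:volume} we have $\log(nR^d)\sim L$, and thus $\log n\le2L+d\log(1/R)=o(L\ell_0)$. Together with \eqref{eq:Phi}, the probability of a violation is at most
\[
o(1)+\sum_w\Big[w^{d/2}\exp\Big(-\big(w/2-2-\eps^2/4-o(1)\big)L\Big)\Big]^{\ell_0}.
\]
This tends to zero, because $w/2-2-\eps^2/4\ge\eps^2/4$ and $L\to\infty$.
\end{proof}

It remains to see how an ordinary vertex reaches the hubs. Its first step requires care: when $k$ is small, its arcs satisfy the inequality of Proposition~\ref{pr:arcs} with no room to spare.

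\begin{definition}[Strong partners]
Given $\eps\in(0,1/20]$, put $\delta_\eps=\eps^2/10$. A vertex $j$ is a \emph{strong partner} of $i$ if
\[
W_{ij}-z_{ij}^2/2\ge(\sqrt{12}-\delta_\eps)\,s\sqrt L.
\]
It is \emph{typical} if $|A_j/\sqrt L-2/\sqrt3|\le\eps$ and $z_{ij}^2\le\eps s\sqrt L$.
\end{definition}

\begin{lemma}[Counting strong partners]\label{lem:strong}
Condition on $Z_i$ and a regular $\xi_i$. For large $n$, the expected number of strong partners of $i$ is at most $N^{2\delta_\eps/3}$. The expected number of atypical ones is at most $N^{-\delta_\eps}$.
\end{lemma}

\begin{proof}
Let $t=\sqrt{L/3}$. The indicator that $j$ is a strong partner is at most
\[
Y=\exp\Big(t(A_j+B_{ij})-\frac{tz_{ij}^2}{2s}-t(\sqrt{12}-\delta_\eps)\sqrt L\Big).
\]
By \eqref{eq:volume} we have $n\E e^{-tz_{ij}^2/(4s)}\le CN$, and by Lemma~\ref{lem:noise}(3) we have $\E e^{t(A_j+B_{ij})}=N^{1+o(1)}$. Thus $n\E Y\le N^{\delta_\eps/\sqrt3+o(1)}$. For an atypical partner, one of the three factors
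\[
\exp\Big(\pm\eps t\Big(A_j-\frac{2\sqrt L}{\sqrt3}\Big)-\eps^2t\sqrt L\Big),\qquad
\exp\Big(\frac{tz_{ij}^2}{4s}-\frac{\eps t\sqrt L}4\Big)
\]
is at least one. Multiplying $Y$ by one of the first two multiplies our bound on $n\E Y$ by $N^{\eps^2/3-\eps^2/\sqrt3+o(1)}$. The third multiplies it by $N^{-\eps/(4\sqrt3)}$. Each of these is at most $N^{-2\delta_\eps}$.
\end{proof}

\begin{proposition}[Local connections]\label{pr:local}
There is $c_0>0$ with the following property. Call a vertex $i$ \emph{good} if $D_{sp}(X_i,X_j)\le6$ for all $j$ with $z_{ij}\le c_0R$. Then vertex $1$ is good w.h.p. Under \eqref{eq:U}, w.h.p.\ all vertices are good.
\end{proposition}

\begin{proof}
First let $\omega=o(r_0)$. Given a regular pair with $z_{ij}\le c_0R$, consider the vertices $u$ with $z_{iu}\le c_0R$ and $W_{iu},W_{ju}\ge-s\sqrt L$. Their number is binomial with mean at least $ck$. So w.h.p.\ such a $u$ exists for all these pairs. If $c_0$ is small, \eqref{eq:suff} gives $i\to u$ and $j\to u$.

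Otherwise $R^2\le C_0s\sqrt L$ for some $C_0$. Choose $c_0$ with $18c_0^2C_0\le0.01$, put $\eps=\min(1/20,c_0^2)$, and let $\delta>0$ be small in terms of $\eps$ and $C_0$. Consider three statements.
\begin{itemize}
\item[(a)] Some $j$ with $z_{1j}\le c_0R$ has $A_j\ge1.99\sqrt L$.
\item[(b)] For every regular pair $v,j$ with $z_{1v},z_{1j}\le2c_0R$, some $u$ with $z_{1u}\le c_0R$ has $B_{uv}\ge2.38\sqrt L$ and $B_{uj}\ge1.49\sqrt L$.
\item[(c)] For every regular $i$ with $z_{1i}\le c_0R$, some $v$ with $z_{iv}\le\delta R$ has $A_v\ge(2/\sqrt3-\delta)\sqrt L$ and $B_{iv}\ge(4/\sqrt3-\delta)\sqrt L$.
\end{itemize}
In each statement, the rate in \eqref{eq:ld} with $\lambda=\sqrt L$ is less than $1$. Conditionally on $Z_1$ and the given vertices, the number of suitable vertices is therefore binomial with mean at least $N^c$. The expected number of choices of the given vertices is at most $N^3$. So (a)--(c) fail with probability $O(N^3e^{-N^c})$. This tends to zero, and it is $o(1/n)$ if $L/\log\log n\to\infty$.

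By Lemma~\ref{lem:strong}, the probability that some regular vertex has $k$ atypical strong partners is at most $nN^{-\delta_\eps k}\to0$. Assume that no vertex does, and that the conclusions of Lemma~\ref{lem:noise}(1) and Proposition~\ref{pr:arcs} hold. We show that (a)--(c) then make vertex $1$ good. By symmetry and a union bound, this proves both claims.

Let $z_{1i}\le c_0R$. We claim that there is an arc $i\to v$ with $z_{iv}\le c_0R$ and $A_v\ge1.1\sqrt L$. If there is an arc to the vertex $v$ from (c), we are done. If not, all $k$ arcs $i\to v'$ have $S_{iv'}\le S_{iv}$. By \eqref{eq:S} and the choice of $\delta$, each such $v'$ is a strong partner of $i$. At least one of them is typical, and it has the required properties.

Now take $j$ from (a). If $v\ne j$, take $u$ from (b). Both $W_{uv}$ and $W_{uj}$ are at least $3.48\,s\sqrt L\ge\theta+0.015\,s\sqrt L$. Both $2z_{uv}^2$ and $2z_{uj}^2$ are at most $18c_0^2R^2\le0.01\,s\sqrt L$. By \eqref{eq:suff} we obtain $i\to v\leftarrow u\to j$. So every such $i$, including $i=1$, is within three steps of the same vertex $j$.
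\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:main}]
\emph{Lower bound.} Cut a shortest path with $\ell$ edges into pieces of $\ell_0$ edges and a remainder. We use Proposition~\ref{pr:paths}, and \eqref{eq:nec} with $\delta=\eps^2$. On each piece and on the remainder they give $\sum z_e^2\le C\ell_0R^2$, and so $\sum z_e\le C\ell_0R\to0$. If a piece starts at the latent point $x$, then $r$ and $\rho$ are within a factor $1+o(1)$ of $r(x)$ and $\rho(x)$ along it. Its chords also have the lengths of the corresponding geodesics up to such a factor. Since $\rho^2=r^2-\theta+4s\sqrt L$, the same two inequalities now give
\[
\sum_e\frac{z_e^2}{\rho(x)^2}\le(1+C\eps^2)\ell_0-\eps\,\frac{s\sqrt L}{\rho(x)^2}\,\Delta
\]
for each full piece. Using $y\le(1+y^2)/2$ and adding up the pieces, we get
\begin{equation}\label{eq:lower}
D_{1/\rho}(Z_1,Z_2)\le(1+C\eps^2)\ell+C\ell_0-c\,\eps\,\frac{\omega^2}{R^2}\sum_{\text{full pieces}}\Delta ,
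\end{equation}
with $c,C$ independent of $\eps$. The left side is at least $cD_1(Z_1,Z_2)/R$, whereas $\ell_0=o(1/R)$. This proves the lower bound.

\emph{Upper bound.} Fix $\delta\in(0,1/10)$ and condition on $Z_1\ne Z_2$. Since $\rho/R$ converges uniformly, there is a fixed smooth function $\rho_0$ with $R\rho_0\le\rho\le(1+\delta)R\rho_0$ for large $n$. Let $\gamma:[0,\Lambda]\to\M$ be a minimizing geodesic from $Z_1$ to $Z_2$ for the metric $|dx|/\rho_0$, parameterized so that $\|\gamma'\|=\rho_0(\gamma)$. Then
\[
\Lambda/R\le(1+\delta)D_{1/\rho}(Z_1,Z_2).
\]
Take a smooth unit vector field $\nu$ along $\gamma$, tangent to $\M$ and normal to $\gamma$. For small fixed $b>0$, the map $\Psi(t,y)=\exp_{\gamma(t)}(y\nu(t))$ embeds $[0,\Lambda]\times[-b,b]$ in $\M$. Let $J=\lceil(1+5\delta)\Lambda/(4R)\rceil$. We draw the grid $\{0,\dots,J\}^2$ on $\M$ by
\[
(i,j)\mapsto\Psi\Big(\frac{(i+j)\Lambda}{2J},\frac{(i-j)b}{J}\Big).
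\]
The corners $(0,0)$ and $(J,J)$ go to $Z_1$ and $Z_2$. If $b$ is small enough, half of a grid edge near $x$ has length at most $(1+2\delta)\rho_0(x)\Lambda/(4J)\le(1-2\delta)\rho(x)$.

Place a ball of radius $c_1R$ around each site and each edge midpoint. For a small constant $c_1\le c_0$ these balls are disjoint. Moreover, any point $x$ in the ball of an edge is within $(1-\delta)\rho(x)$ of all points in the balls of its two sites. We use only the points $3,\dots,n'+2$, where $n'$ is an independent Poisson variable with mean $n/2$. They form a Poisson process, if we extend the sample on the negligible event $n'>n-2$. Each ball contains at least $cN$ of their latent positions on average.

The \emph{hub} of a site is the point with the largest $A_v$ in its ball. Call a grid edge \emph{open} if its two hubs $v,v'$ exist and some point $u$ in its own ball satisfies
\[
A_v,\ A_{v'},\ B_{uv},\ B_{uv'}\ \ge\ (2-\eps)\sqrt L .
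\]
For an open edge, $r(Z_u)^2-\theta+W_{uv}\ge\rho(Z_u)^2-2\eps s\sqrt L$, and likewise for $v'$. If $\eps$ is small in terms of $\delta$, then \eqref{eq:suff} gives $v\leftarrow u\to v'$.

By \eqref{eq:ld}, a given point meets the condition on $A$ with probability $N^{-(1-\eps/2)^2+o(1)}$. Given a regular pair of hubs, a point $u$ meets both conditions on $B$ with a probability of the same form. The hubs are a regular pair w.h.p. So each edge is closed with probability at most some $\pi_n\to0$. Edges with pairwise disjoint sites are independent.

We claim that w.h.p.\ an open path leads from $(0,0)$ to $(J,J)$ by steps up and to the right. If not, the set of sites reachable in this way is separated from $(J,J)$ by a self-avoiding dual path along its boundary. This dual path runs from the part $i<j$ of the boundary of the square to the part $i>j$, with the reachable set on its right. Its steps down and to the right cross closed edges. These are the steps that increase $i-j$, so they make up at least half of all steps.

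A dual path with $t$ steps must start where $|i-j|\le t$, so there are at most $2t\,3^t$ of them. The grid edges split into four matchings, and hence at least $t/8$ of the closed edges are independent. The probability of failure is thus at most $\sum_{t\ge1}2t\,3^t\pi_n^{t/8}\to0$.

The open path has $2J$ edges and joins the two corner hubs in at most $4J$ hops. Vertices $1$ and $2$ are good w.h.p. After averaging over $Z_1,Z_2$, we conclude that w.h.p.
\[
D_{sp}(X_1,X_2)\le4J+12\le(1+5\delta)(1+\delta)D_{1/\rho}(Z_1,Z_2)+16 .
\]

\emph{Uniformity.} Under \eqref{eq:U} all vertices are good w.h.p. Also, w.h.p.\ every point of $\M$ is within $C(\log n/n)^{1/d}=o(R)$ of a latent point. Following a geodesic gives $R\,D_{sp}(X_i,X_j)\le C(R+z_{ij})$ for all $i,j$, and the same bound holds for $R\,D_{1/\rho}$. Given $\delta$, choose a fixed $n_0$ such that $Z_1,\dots,Z_{n_0}$ are $\delta$-dense with probability at least $1-\delta$. Apply the first part of the theorem to the pairs among them, and use the triangle inequality.
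\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:hubs}]
Here $\omega\asymp R$. By Theorem~\ref{th:main}, the left side of \eqref{eq:lower} is at least $(1-\eps^2)\ell$ w.h.p. Hence $\sum\Delta\le C\eps\ell$, simultaneously for all shortest paths. So all but $C\eps\ell/\min(1,\delta)+o(\ell)$ edges have, at both ends, $\alpha_v\ne1$ and $|A_v/\sqrt L-\alpha_v|\le\delta$. The head of such an edge has $\alpha_v=2$, and its tail has $\alpha_v=0$. Now choose $\eps$ small.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:six}]
We have $R\to\infty$ and $L\sim\log n$. Proposition~\ref{pr:local} therefore bounds the diameter by $6$.

Let $k=n^{o(1)}$ and fix a small $\eps$. Then $\theta\sim\sqrt{12}\,s\sqrt L$, so by \eqref{eq:nec} w.h.p.\ every arc leads to a strong partner. Two further facts hold w.h.p.

First, no arc ends in vertex $1$ or $2$. Indeed, $A_1$ is bounded in probability, so an arc $j\to1$ needs $B_{j1}\ge(\sqrt{12}-\eps)\sqrt L$. For each $j$ this has probability $n^{-3/2+O(\eps)}$.

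Second, each vertex reached from $1$ or $2$ along one or two consecutive arcs has $A_v\le(2/\sqrt3+\eps)\sqrt L$. Indeed, by Lemma~\ref{lem:strong}, the expected number of exceptions reached through regular vertices is at most $2(1+N^{2\delta_\eps/3})N^{-\delta_\eps}\to0$.

Suppose that a self-avoiding path with $\ell\le5$ edges joins $1$ and $2$. Call $v$ a sink if $\alpha_v=2$, and let $j\le2$ be the number of sinks. Every sink is within two steps of an end of the path. By the first fact, it is reached from that end along consecutive arcs. So the second fact applies to all sinks, and
\[
\sum_eB_e+\sum_{v:\,\alpha_v\ge1}A_v=\frac1s\sum_eW_e-\sum_{\text{sinks}}A_v\ge\Big(\sqrt{12}\,\Big(\ell-\frac j3\Big)-C\eps\Big)\sqrt L .
\]
There are $\ell-j$ vertices with $\alpha_v\ge1$. By Lemma~\ref{lem:noise}(2) with $t=\sqrt{L/3}$, a fixed oriented sequence of vertices satisfies this inequality with probability at most $n^{-(\ell-j/3)+C\eps}$. There are $O(n^{\ell-1})$ such sequences. The total probability is $O(n^{-1/3+C\eps})$, which tends to zero.
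\end{proof}

\section{Shortest paths in weighted graphs}

We now give the edge $ij$ the weight $h(\|X_i-X_j\|)$, where $h$ may depend on $n$. We call the weights \emph{admissible} if $h$ is positive and nondecreasing on $(0,\infty)$ and $h(t)/t^a$ is nonincreasing for some fixed $a$. If $a>1$, we also require $n\tau^{d/2}/\log n\to\infty$. This says that the noise vectors are much longer than the gaps in the latent sample.

\subsection{Weight assignment problem}

For noiseless data, power weights can make dense regions as attractive as we like. With noise, no admissible weights make them attractive at all. We derive this from Theorem~\ref{th:weighted} below.

\begin{corollary}[Attainable distances]\label{cor:assign}
Let $\omega\to0$ and let the weights be admissible. Suppose that $c_nD_{sp}(X_1,X_2)\to D_g(Z_1,Z_2)$ in probability, for constants $c_n$ and a positive continuous $g$. Then
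\begin{equation}\label{eq:mono}
1\le\frac{g(y)}{g(x)}\le\Big(\frac{p(y)}{p(x)}\Big)^{1/d}\qquad\text{whenever }p(x)\le p(y).
\end{equation}
\end{corollary}

\subsection{Limit distance problem}

One formula covers subadditive and superadditive weights.

\begin{theorem}[Limit in weighted graphs]\label{th:weighted}
Let $\omega\to0$, let the weights be admissible, and put
\[
f(x)=\min_{0<u\le\rho(x)}\frac{h\big(\sqrt{2\tau+u^2}\big)}{u}.
\]
Then $D_{sp}(X_1,X_2)/D_f(Z_1,Z_2)\to1$ in probability. Under \eqref{eq:U}, also
\[
\max_{i,j}|D_{sp}(X_i,X_j)-D_f(Z_i,Z_j)|\big/\max f\to0\quad\text{in probability.}
\]
\end{theorem}

\begin{proof}
As a function of $\rho$, the minimum $f$ is nonincreasing. Substituting $u=t\rho$ shows that $\rho f$ is nondecreasing. It follows that $f$ satisfies \eqref{eq:mono}. In particular, the functions $f/\max f$ are equicontinuous and bounded away from zero.

We have $\tau\ge s^2/\|\Sigma\|\gg s\sqrt{\log n}$. So Lemma~\ref{lem:noise}(1) gives $\|X_i-X_j\|^2=(1+o(1))(2\tau+z_{ij}^2)$ for all pairs w.h.p. By admissibility,
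\begin{equation}\label{eq:weights}
h(\|X_i-X_j\|)=(1+o(1))\,h\Big(\sqrt{2\tau+z_{ij}^2}\Big).
\end{equation}

\emph{Case 1: $r_0^2=o(\tau)$.} Then $\rho^2=o(\tau)$, and by \eqref{eq:nec} all edges have $z_{ij}^2=o(\tau)$. So all weights are $(1+o(1))h(\sqrt{2\tau})$, and $f=(1+o(1))h(\sqrt{2\tau})/\rho$. The claim follows from Theorem~\ref{th:main}.

\emph{Case 2: $\tau=O(r_0^2)$.} Here we follow the noiseless argument of \citet{AL12}. The quantities $\theta$, $\omega^2$ and all $W_{ij}$ are $o(r_0^2)$. Fix a small $\delta>0$. By Proposition~\ref{pr:arcs}, w.h.p.\ every edge has $z_{ij}\le(1+\delta)\rho(Z_i)$, and every pair with $z_{ij}\le(1-\delta)\rho(Z_i)$ is an edge. Taking $u=z_{ij}/(1+\delta)$ in the definition of $f$, we see from \eqref{eq:weights} that an edge has weight at least $(1-2\delta)f(Z_i)z_{ij}$. Summing along a path gives $D_{sp}\ge(1-3\delta)D_f$.

For the upper bound, let $u(x)$ attain the minimum in $f(x)$. If $a\le1$, we can take $u(x)=\rho(x)$. Otherwise $u(x)\ge c\min(\sqrt\tau,\rho(x))$, because the numerator varies by a bounded factor on $0<u\le\sqrt\tau$. In both cases $\inf_xu(x)\gg(\log n/n)^{1/d}$. Hence w.h.p.\ every point of $\M$ is within $o(\inf_xu(x))$ of a latent point.

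Walk along an $f$-geodesic, stepping from the current point $x$ to the first later point at Euclidean distance $(1-2\delta)u(x)$. Replace each of these points by the closest latent point. Each step then gives an edge of weight at most $(1+o(1))f(x)u(x)$, and it covers an $f$-length of at least $(1-3\delta)f(x)u(x)$. The last, incomplete step has weight $o(\max f)$. Thus $D_{sp}\le(1+C\delta)D_f+o(\max f)$. Both bounds hold for all pairs at once.
\end{proof}

If $\omega\to\infty$, then $\tau\to\infty$ and \eqref{eq:weights} again makes all weights asymptotically equal. With Theorem~\ref{th:six}, this gives the last row of Table~\ref{tab}.

\begin{proof}[\bf Proof of Corollary \ref{cor:assign}]
Along a subsequence, $f/\max f$ converges uniformly to a positive continuous $f_\infty$ that satisfies \eqref{eq:mono}. By Theorem~\ref{th:weighted}, $D_g$ is a constant multiple of $D_{f_\infty}$ almost everywhere, and hence everywhere by continuity. Since $g(x)=\lim_{y\to x}D_g(x,y)/\|x-y\|$, the function $g$ is a multiple of $f_\infty$.
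\end{proof}

\section{Consequences in applications}

We look at two uses of shortest paths for which noise changes the conclusions drawn from the noiseless theory.

\subsection{Isomap}

Isomap uses Euclidean edge weights and needs the geodesic distance up to a global factor. We can say exactly when it gets it.

\begin{corollary}[Consistency of the Isomap distance]
Let $p$ be nonconstant, $\omega\to0$ and $h(t)=t$. There are constants $c_n$ with $c_nD_{sp}(X_1,X_2)\to D_1(Z_1,Z_2)$ in probability if and only if
\[
\min\Big\{\frac{\tau}{r_0^2},\ \frac{r_0^2}{s\sqrt{\log k}}\Big\}\to0 .
\]
\end{corollary}

\begin{proof}
Here $f^2=1+2\tau/\rho^2$. As in the proof of Corollary~\ref{cor:assign}, the convergence holds if and only if $\max f/\min f\to1$. If $\tau=o(r_0^2)$, then $f\to1$. If $r_0^2=o(s\sqrt{\log k})$, then $\rho\sim\omega$ uniformly, and the ratio again tends to one. Conversely, suppose that $\tau\ge cr_0^2$ and $s\sqrt{\log k}\le Cr_0^2$ along a subsequence. Then $N=O(k)$ and $\omega=O(r_0)$. So $\tau/\rho^2\ge c$ and $\max\rho/\min\rho\ge1+c$, and the ratio stays away from one.
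\end{proof}

For isotropic noise, the inconsistent values of $\sigma^2$ span a factor of order $\sqrt{m/\log k}$, so this range widens with the ambient dimension. Inside it, the hop lengths are those of the noiseless graph but the measured edge lengths are all alike. The weighted graph is then an unweighted graph in effect. One can leave the range by increasing $k$, and also by adding more noise to the data.

\subsection{Semi-supervised learning}

Methods such as those of \citet{SO05} and \citet{BRS11} rely on distances that are short inside dense regions. The latter obtains them from the weights $h(t)=t^a$, $a>1$. For these weights the minimum in Theorem~\ref{th:weighted} is attained at
\[
u(x)=\min\Big\{\rho(x),\sqrt{2\tau/(a-1)}\Big\}.
\]
So the preference for dense regions disappears once the noise vectors are much longer than the gaps in the sample. For $\omega^2\ll r_0^2\ll\tau$ it is reversed, since $f$ is then proportional to $p^{1/d}$ in the limit. By Corollary~\ref{cor:assign}, no other admissible choice of $h$ restores it.

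\section{Conclusions and outlook}

High-dimensional noise acts on a $\knn$ graph in stages. It first equalizes the edge lengths, which exposes the density bias of the hop count. It then takes over the choice of neighbors. The density has only a lower order influence on that competition, so the bias disappears, and shortest paths move from hub to hub at a constant speed. The hop count loses the geometry only when a single hop is comparable to the size of the manifold.

Several questions remain open. We have not determined the integer-valued limit for $\omega\asymp1$, and we give no rates of convergence. The error terms in our proofs decay only with $\log N$, so the constants should not be read as predictions for small samples. The constants also use that the noise is Gaussian, through the ratio of the variances of $A_j$ and $B_{ij}$. We expect the same phases with other constants for other light-tailed noise. Noise whose level varies along the manifold may behave differently, because the hubs would then gather in the quietest region.

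\end{document}
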